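# BACKWARD KRASNOSEL'SKII–MANN PRODUCTS OF NONEXPANSIVE MAPPINGS WITH NONSUMMABLE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the products $V_k=F^1F^2\cdots F^k$, where $F^i=(1-s_i)I+s_iF_{r(i)}$, the nonexpansive mappings $F_l$ have a common fixed point, and the weights $s_i\in(0,1)$ tend to zero. We determine which weights and orders make $V_k$ converge pointwise for every family in a given class. On compact convex subsets of reflexive, smooth and strictly convex Banach spaces, this happens exactly when every set of indices of infinite total weight has limiting local frequencies. In Hilbert spaces, strong convergence for all nonexpansive families requires summable weights. For projections onto finitely many convex sets we also find the exact condition for weak convergence, which is strictly stronger than the finite-dimensional one.

*Mathematics Subject Classification:* 47H09, 47J25, 47H20.
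*Keywords:* Nonexpansive mapping, infinite product, metric projection, gradient flow.

## 1. Introduction

Let $D$ be a closed convex subset of a real Banach space $X$. Let $\{F_l\}_{l\in\Lambda}$ be a finite or countable family of nonexpansive self-mappings of $D$. Every family below is assumed to satisfy $C:=\bigcap_l\mathrm{Fix}(F_l)\ne\emptyset$. Given weights $s_i$ and a *control*, that is, a surjection $r:\mathbb N\to\Lambda$, put

$$V_k=F^1F^2\cdots F^k,\qquad F^i=(1-s_i)I+s_iF_{r(i)}.\tag{1.1}$$

This is a *backward* product: the newest factor acts first. We ask when $\lim_kV_kx$ exists, under the standing assumption

**(C1)** $s_i\in(0,1)$ and $\lim_{i\to\infty}s_i=0$.

With $r(i)=i$ and $\sum_is_i<\infty$, the mappings (1.1) were used by Buong and Phuong [8] to solve variational inequalities over $C$. Later, Thuy [14] studied the method

$$x^{k+1}=(I-\lambda_kA)\big(\alpha_kI+(1-\alpha_k)B_k\big)x^k\tag{1.2}$$

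and gave the following result.

**Theorem 1.1.** ([14, Theorem 3.3]) *Let $X$ be uniformly smooth, and let $A$ be $\eta$-strongly accretive and $\gamma$-strictly pseudocontractive with $\eta+\gamma>1$. Let $B_k:X\to X$ be nonexpansive mappings such that*

(i) *$B_{k+1}-B_k\to0$ uniformly on bounded sets;*

(ii) *$B_k\to B$ pointwise and $\mathrm{Fix}(B)=\bigcap_k\mathrm{Fix}(B_k)\neq\emptyset$.*

*If $\lambda_k\in(0,1)$, $\lambda_k\to0$, $\sum_k\lambda_k=\infty$ and $\alpha_k\in[a,b]\subset(0,1)$, then (1.2) converges strongly to the solution of the variational inequality for $A$ over $\mathrm{Fix}(B)$.*

Condition (i) replaces an earlier summability hypothesis, but the application to $B_k=V_k$ in [14, Remark 3.8] still has summable weights. For $p\in C$ we have $\|V_{k+1}x-V_kx\|\le2s_{k+1}\|x-p\|$, so (C1) already gives (i). It is therefore natural to ask what must replace summability for the limit in (ii) to exist.

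Much more is known about the forward products $F^k\cdots F^1$. For finitely many projections in $\mathbb R^n$, Aharoni and Censor [1] obtain convergence whenever every index has infinite total weight. That theory rests on Fejér monotonicity, which $\{V_kx\}$ lacks. Backward products have been studied for matrices [9] and for holomorphic contractions [13]. Products with small weights have been compared with flows by Baillon, Combettes and Cominetti [2] for cyclic orders, and by Vigeral [15] for one mapping, with an error governed by $\sum s_i^2$. To our knowledge, no necessary and sufficient condition for the convergence of (1.1) has been given.

For $L\subset\Lambda$ and an interval of integers $\Delta=(m,k]$, write

$$\sigma_L(\Delta)=\sum_{i\in\Delta,\ r(i)\in L}s_i,\qquad\sigma_l=\sigma_{\{l\}}.$$

The notation $\Delta_n\to\infty$ means that the left endpoints tend to infinity. Call $L$ *essential* if $\sigma_L(\mathbb N)=\infty$, and call an index $l$ essential if $\{l\}$ is. An essential set $L$ *has frequencies* $w^L$ if $w^L$ is a probability vector on $L$ and

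$$\sum_{l\in L}\big|\sigma_l(\Delta_n)-w^L_l\sigma_L(\Delta_n)\big|\to0\quad\text{whenever }\Delta_n\to\infty\text{ and }\sup_n\sigma_L(\Delta_n)<\infty.\tag{1.3}$$

Our conditions are the following.

**(C2)** Every essential set has frequencies.

**(C3)** $\Lambda$ is finite, essential and has frequencies, and either

(a) all $w_l^\Lambda$ are positive, or

(b) $w^\Lambda_{l_0}=1$ for some $l_0$, and $\Lambda\setminus\{l_0\}$ is essential and has frequencies, all positive.

We prove that $V_k$ converges pointwise for *every* family in the indicated class exactly under the indicated condition.

| Class of families | Convergence | Exact condition |
|---|---|---|
| Nonexpansive; $D$ compact; $X$ reflexive, smooth and strictly convex | strong | (C2) |
| Nonexpansive, in Hilbert spaces | strong | $\sum_is_i<\infty$ |
| Metric projections in Hilbert spaces | strong | $\sum_{r(i)\ne l_0}s_i<\infty$ for some $l_0$ |
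| Metric projections in Hilbert spaces; $\Lambda$ finite | weak | (C3), or at most one essential index |

Section 2 collects the tools. Section 3 contains the proofs and some examples. Theorem 1.1 serves only as motivation and is not used in them.

## 2. Preliminaries

If $X$ is smooth, its normalized duality mapping $j$ is single-valued and norm-to-weak\* continuous, and

$$\|x+y\|^2\le\|x\|^2+2\langle y,j(x+y)\rangle.\tag{2.1}$$

For nonexpansive $F$, the mapping $I-F$ is accretive. Suppose that $X$ is also strictly convex, $Fp=p$ and $s\in(0,1)$. Then each of the equalities

$$\langle u-Fu,j(u-p)\rangle=0,\qquad\|(1-s)u+sFu-p\|=\|u-p\|\tag{2.2}$$

implies $Fu=u$.

We write $V_{(m,k]}=F^{m+1}\cdots F^k$, an empty product being $I$. Indices can be *deleted*, by assigning them the identity, or *merged*, by assigning them the same mapping. The identity counts as the projection onto the whole space.

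**Lemma 2.1.** (a) *If $T_1,\dots,T_n$ are nonexpansive, then for any points $y_0,\dots,y_n$,*
$$\|y_n-T_n\cdots T_1y_0\|\le\sum_{i=1}^n\|y_i-T_iy_{i-1}\|.$$
*In particular, deleting the indices in $L$ changes $V_\Delta x$ by at most $2\sigma_L(\Delta)\,\mathrm{dist}(x,C)$.*

(b) *Suppose that $L$ is not essential, $F_lz=z$ for $l\notin L$, and $V_{(m(k),k]}x\to z$ for some $m(k)\le k$ with $m(k)\to\infty$. Then $V_kx$ converges strongly.*

(c) *Suppose that $L$ has frequencies and $w_l^L>0$. If $\Delta_n\to\infty$ and $\sigma_l(\Delta_n)$ is bounded, then $\sigma_L(\Delta_n)$ is bounded.*

*Proof.* Part (a) follows by induction. In (b), $\sum_m\|V_mz-V_{m-1}z\|\le\sum_m\|F^mz-z\|<\infty$, and $\|V_kx-V_{m(k)}z\|\to0$. If (c) failed, then for every $T$ a subsequence of $\{\Delta_n\}$ would have subintervals with $\sigma_L\to T$, and hence with $\sigma_l\to w_l^LT$. This is impossible for large $T$. □

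**Lemma 2.2.** (Schur; see [10]) *Every weakly Cauchy sequence in $\ell_1$ converges in norm.*

In a Hilbert space, let $P_l$ be the projection onto a closed convex set $C_l$ and put $d_l=\mathrm{dist}(\cdot,C_l)$. The function $d_l^2/2$ is convex with gradient $I-P_l$, and $\langle y-P_ly,y-p\rangle\ge d_l(y)^2$ for $p\in C_l$. The mapping $(1-s)I+sP_l$ is the flow of $y'=-(y-P_ly)$ at time
$$\hat s:=-\log(1-s).$$

**Lemma 2.3.** ([6, 7]) *Let $f$ be a proper, convex, lower semicontinuous function on a Hilbert space with $\min f=0$. For $x\in\mathrm{dom}f$, the problem $\xi'\in-\partial f(\xi)$, $\xi(0)=x$, has a unique solution $\xi(t)=S(t)x$. It satisfies $\int_0^t\|\xi'\|^2=f(x)-f(\xi(t))$ and*

$$\|S(t)x-y\|^2\le\|x-y\|^2+2t\big(f(y)-f(S(t)x)\big),\qquad y\in\mathrm{dom}f.\tag{2.3}$$

*As $t\to\infty$, $S(t)x$ converges weakly to a minimizer of $f$. The convergence is strong if $f$ is even.*

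**Lemma 2.4.** (Hundal [12]) *There are intersecting closed convex sets $C_1,C_2\subset\ell_2$ and a point $y_0$ for which $(P_1P_2)^ny_0$ does not converge in norm.*

## 3. Main results

We begin by showing that two half-planes already detect the frequencies.

**Proposition 3.1.** *Suppose that $V_k$ converges pointwise on $\mathbb R^2$ whenever each $F_l$ is the identity or the projection onto one of two half-planes bounded by lines through $0$. Then* (C2) *holds.*

*Proof.* First let $\Lambda=\{1,2\}$, with both indices essential. Take $C_l=\{x:\langle x,n_l\rangle\le0\}$, where $n_1,n_2$ are unit vectors with $\langle n_1,n_2\rangle=c\in(0,1)$. In the coordinates $u=\langle x,n_1\rangle$ and $v=\langle x,n_2\rangle/c$, the factors of weight $s$ are

$$(u,v)\mapsto(u-su^+,\,v-su^+),\qquad(u,v)\mapsto(u-c^2sv^+,\,v-sv^+).$$

Start at $(1,\theta)$ with $\theta>0$. Since $v$ never increases, the numbers $sv^+$ at the factors of index 2 have sum at most $\theta$.

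Let $(u_k,v_k)$ be the result of the $k$-th product when $c$ is replaced by $0$ in these formulas. The modified factors are nonexpansive for the norm $|u|+|v|$. By Lemma 2.1(a), $(u_k,v_k)$ is within $c^2\theta$ of a convergent sequence. As $c$ is arbitrary, $(u_k,v_k)$ converges.

Run the modified factors in the order $k,k-1,\dots,1$, giving factor $i$ the duration $\hat s_i$. The motion is $u'=v'=-u$ for index 1, and $u'=0$, $v'=-v^+$ for index 2. Let $a_k(t)$ be the time spent on index 1 up to time $t$, kept constant after the last factor. For a continuous nondecreasing function $a$ with $a(0)=0$, put

$$t_a(y)=\inf\{t:a(t)\ge y\}\in[0,\infty],\qquad\Phi_a(\alpha)=\int_0^\alpha e^{t_a(y)-2y}\,dy.$$

Then $u(t)=e^{-a_k(t)}$, and until $v$ reaches zero,
$$e^{t-a_k(t)}v(t)=\theta-\Phi_{a_k}(a_k(t)).$$
Afterwards $v-u$ is constant. Hence, for $0<\alpha<a_k(\infty)$,

$$v_k-u_k\le-e^{-\alpha}\iff\theta\le\Phi_{a_k}(\alpha).$$

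Since $a_k(\infty)\to\infty$ and $v_k-u_k$ converges for every $\theta$, we obtain

$$\limsup_k\Phi_{a_k}(\alpha)\le\liminf_k\Phi_{a_k}(\alpha')\qquad(0<\alpha<\alpha').\tag{3.1}$$

The functions $a_k$ are 1-Lipschitz. Let $a$ and $\tilde a$ be locally uniform limits of two subsequences. Along these subsequences, $t_{a_k}$ converges almost everywhere to $t_a$ and $t_{\tilde a}$, respectively. Fatou's lemma, bounded convergence and (3.1) give

$$\Phi_{\tilde a}(\alpha)\le\Phi_a(\alpha')<\infty\qquad(\alpha<\alpha'<a(\infty)).$$

In particular, $\tilde a(\infty)\ge a(\infty)$. By symmetry these two values agree, and $\Phi_a=\Phi_{\tilde a}$ below them. So $t_a=t_{\tilde a}$ almost everywhere and $a=\tilde a$. Thus the whole sequence $a_k$ converges locally uniformly to $a$.

Given $t\ge0$, choose $m(k)\to\infty$ with $t^{(k)}:=\sum_{m(k)<i\le k}\hat s_i\to t$. From
$$a_k(t^{(k)}+t')=a_k(t^{(k)})+a_{m(k)}(t')$$
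we see that $a$ is additive, so $a(t)=\mu t$. Since $\hat s_i/s_i\to1$, (1.3) holds with frequencies $(\mu,1-\mu)$.

Now let $\Lambda$ be arbitrary and let $L$ be essential. For each $L_1\subset L$ there is a number $\mu(L_1)$ such that

$$\sigma_{L_1}(\Delta_n)-\mu(L_1)\sigma_L(\Delta_n)\to0\tag{3.2}$$

for all $\Delta_n$ as in (1.3). This is immediate if $L_1$ or $L\setminus L_1$ is not essential. Otherwise it follows from the first part by deleting and merging indices.

Choose $\Delta_n\to\infty$ with $\sigma_L(\Delta_n)\to1$. By (3.2), the vectors $(\sigma_l(\Delta_n))_{l\in L}$ are weakly Cauchy in $\ell_1(L)$. By Lemma 2.2 they converge to a probability vector $w$, and $\mu(L_1)=\sum_{l\in L_1}w_l$. For arbitrary $\Delta_n$ as in (1.3), the vectors $(\sigma_l(\Delta_n)-w_l\sigma_L(\Delta_n))_{l\in L}$ are now weakly null, hence norm null. □

For the converse, let $X$ be reflexive, smooth and strictly convex, and let $D$ be compact, with diameter $M$. Put $G_l=I-F_l$ and

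$$K_L=\{z\in D:F_lz=z\text{ for all }l\notin L\}.$$

Then

$$\|V_\Delta z-q\|\le\|z-q\|+M\sigma_L(\Delta)\qquad(z\in D,\ q\in K_L).\tag{3.3}$$

Call $L$ *stable* if $\Delta_n\to\infty$ and $\mathrm{dist}(z_n,K_L)\to0$ imply $\mathrm{dist}(V_{\Delta_n}z_n,K_L)\to0$. The set $\Lambda$ is stable because $K_\Lambda=D$.

The next lemma passes from one time scale to the next. Its uniqueness argument follows Bénilan's idea of integral solutions [5].

**Lemma 3.2.** *Let $L$ be essential and stable, with frequencies $w$, and put $L'=\{l\in L:w_l=0\}$. There are nonexpansive mappings $S(t):K_L\to K_L$, $t\ge0$, fixing each point of $K_{L'}$, such that:*

(a) *if $z_n\to z\in K_L$, $\Delta_n\to\infty$ and $\sigma_L(\Delta_n)\to t$, then $V_{\Delta_n}z_n\to S(t)z$;*

(b) *as $t\to\infty$, $S(t)$ converges uniformly to a nonexpansive retraction $R_L:K_L\to K_{L'}$.*

*Moreover, $L'$ is stable.*

*Proof.* Take $k_n\to\infty$ and $z_n\to z\in K_L$, and set
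$$y_{n,m}=V_{(m,k_n]}z_n,\qquad t_{n,m}=\sigma_L((m,k_n]).$$
Fix $T$ and consider only those $m$ with $t_{n,m}\le T$. They tend to infinity uniformly, since $L$ is essential. By stability and (3.3), uniformly in such $m,m'$,

$$\mathrm{dist}(y_{n,m},K_L)\to0,\qquad\|y_{n,m}-y_{n,m'}\|\le M|t_{n,m}-t_{n,m'}|+o(1).$$

The mesh of the times $t_{n,m}$ tends to zero. The Arzelà–Ascoli argument gives a subsequence and an $M$-Lipschitz curve $y:[0,\infty)\to K_L$, with $y(0)=z$, such that $y_{n,m}-y(t_{n,m})\to0$ uniformly for bounded times.

Let $q\in K_L$. A factor with index outside $L$ does not increase the distance to $q$. For a factor with $r(i)=l\in L$, taking $u$ to $u'$, (2.1) gives
$$\|u'-q\|^2\le\|u-q\|^2-2s_i\langle G_lu,j(u'-q)\rangle.$$
The pairing is continuous on $D\times D$ and bounded by $M^2$.

By (1.3), the measures $\sum_{i\le k_n,\,r(i)=l}s_i\delta_{t_{n,i}}$ converge weakly to $w_l\,dt$ on bounded intervals. Also by (1.3), on such an interval the indices of $L$ outside a large finite set carry arbitrarily small mass in the limit. Summing the last inequality, we get, with $G=\sum_{l\in L}w_lG_l$,

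$$\|y(t')-q\|^2-\|y(t)-q\|^2\le-2\int_t^{t'}\langle Gy,j(y-q)\rangle\qquad(t<t',\ q\in K_L).\tag{3.4}$$

Since $X$ is reflexive, $y$ is differentiable almost everywhere. At each point of differentiability, $\langle y'+Gy,j(y-q)\rangle\le0$ for all $q\in K_L$. If $\tilde y$ is another Lipschitz curve in $K_L$ satisfying (3.4), we test each inequality at the other curve and find
$$\frac{d}{dt}\|y-\tilde y\|^2\le-2\langle Gy-G\tilde y,j(y-\tilde y)\rangle\le0.$$
So $y$ depends only on $z$, and $S(t)z:=y(t)$ is nonexpansive. Constant curves in $K_{L'}$ satisfy (3.4), so these points are fixed. Uniqueness of the subsequential limit proves (a).

Take $q=p\in C$ in (3.4). The integrand is nonnegative and integrable on $[0,\infty)$. Hence $y$ has a cluster point $z'$ at infinity with $\langle Gz',j(z'-p)\rangle=0$. By (2.2), $z'\in K_{L'}$. Then $\|y(t)-z'\|$ is nonincreasing, so $y(t)\to z'$. Equicontinuity and compactness make the convergence uniform in $z$. This proves (b).

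Finally, let $\Delta_n\to\infty$ and $\mathrm{dist}(z_n,K_{L'})\to0$. After passing to a subsequence there are two cases. If $\sigma_L(\Delta_n)$ is bounded, then $\sigma_{L'}(\Delta_n)\to0$, and (3.3) for $L'$ applies. If $\sigma_L(\Delta_n)\to\infty$, fix $T$ and split $V_{\Delta_n}=V_{\Delta_n'}V_{\Delta_n''}$ with $\sigma_L(\Delta_n')\to T$. By the stability of $L$ and (a), every cluster point of $V_{\Delta_n}z_n$ lies in $S(T)K_L$. As $T$ is arbitrary, (b) shows that it lies in $K_{L'}$. □

We can now settle the compact case, for finite and infinite families alike.

**Theorem 3.3.** *Under* (C1), *the following are equivalent.*

(i) *Condition* (C2) *holds.*

(ii) *$V_k$ converges pointwise for every family of nonexpansive self-mappings, with a common fixed point, of a compact convex subset of a reflexive, smooth and strictly convex Banach space.*

(iii) *$V_k$ converges pointwise for the planar families of Proposition 3.1.*

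*In* (ii), *the limit $B$ satisfies $\mathrm{Fix}(B)=\bigcap_k\mathrm{Fix}(V_k)=C$. If every index is essential, $B$ is a retraction onto $C$.*

*Proof.* The planar families preserve discs centered at $0$, so (ii) implies (iii). By Proposition 3.1, (iii) implies (i).

Assume (i) and fix $x\in D$. Let $Z$ be the set of all $z$ such that $V_{(m(k),k]}x\to z$ for some $m(k)\le k$ with $m(k)\to\infty$. It contains $x$, and it is closed by a diagonal argument. If $L$ is essential and stable and $z\in Z\cap K_L$, then Lemma 3.2 gives $S(t)z\in Z$ for all $t$. Hence $R_Lz\in Z$.

We define stable sets $L_\beta$ and points $z_\beta\in Z\cap K_{L_\beta}$ by transfinite recursion, starting from $L_0=\Lambda$ and $z_0=x$. If $L_\beta$ is essential, put
$$L_{\beta+1}=L_\beta',\qquad z_{\beta+1}=R_{L_\beta}z_\beta.$$

At a countable limit ordinal $\lambda$, put $L_\lambda=\bigcap_{\beta<\lambda}L_\beta$. Then $K_{L_\lambda}=\bigcap_{\beta<\lambda}K_{L_\beta}$, so $L_\lambda$ is stable by compactness. The net $(z_\beta)_{\beta<\lambda}$ has a cluster point in $K_{L_\lambda}$, and its distance to each point of $K_{L_\lambda}$ is nonincreasing. It therefore converges, and we take its limit as $z_\lambda\in Z$.

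The sets $L_\beta$ strictly decrease and $\Lambda$ is countable. So the recursion stops at a countable ordinal $\beta$ for which $L_\beta$ is not essential. Lemma 2.1(b), with $z=z_\beta$, shows that $V_kx$ converges. If every index is essential, then $L_\beta=\emptyset$ and $Bx=z_\beta\in C$.

Clearly $C\subset\bigcap_k\mathrm{Fix}(V_k)\subset\mathrm{Fix}(B)$. Let $Bx=x$ and $p\in C$. Along a subsequence, $V_{(i,k]}x\to y_i$ for every $i$. We have $y_0=x$, $y_{i-1}=F^iy_i$ and $\|y_i-p\|\le\|x-p\|$. By (2.2) and induction, $y_i=x=F_{r(i)}x$ for all $i$. Thus $x\in C$. □

In a smooth, strictly convex space of finite dimension, the theorem applies on balls centered in $C$. There, (C1) and (C2) give both hypotheses of Theorem 1.1 for $B_k=V_k$.

We turn to projections $F_l=P_l$ in a Hilbert space $H$. Without compactness, approximation on bounded time intervals is not enough, and we need an estimate valid for all times. Assume (C3). In case (a), put $L=\Lambda$ and $K=H$. In case (b), put $L=\Lambda\setminus\{l_0\}$ and $K=C_{l_0}$. Write $w=w^L$, and let $S$ be the flow of Lemma 2.3 for

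$$f=g+\iota_K,\qquad g=\tfrac12\sum_{l\in L}w_ld_l^2,\tag{3.5}$$

where $\iota_K$ is $0$ on $K$ and $+\infty$ elsewhere. The set of minimizers of $f$ is $C$.

**Proposition 3.4.** *Under* (C1) *and* (C3), *there are numbers $\varepsilon_k\to0$, depending only on the control and the weights, such that for every family of projections and every $x\in H$,*

$$\big\|V_{(m,k]}x-S\big(\sigma_L((m,k])\big)P_Kx\big\|\le\varepsilon_k\,\mathrm{dist}(x,C)\tag{3.6}$$

*whenever $0\le m<k$ and $\sigma_L((m,k])\ge1$.*

*Proof.* By scaling, it suffices to bound the left side when $\|x-p\|\le1$ for some $p\in C$. Fix $0<h<\frac12\min_lw_l$, and let $m_0$ be large in terms of $h$, the control and the weights. The constants in $O(\cdot)$ depend only on $w$.

*Step 1: $x\in K$ and $m\ge m_0$.* Put $\tau=\sigma_L((m,k])$. We represent the factors $k,k-1,\dots,m+1$ by a path $y$ on $[0,\tau]$ starting at $x$. A factor with $r(i)=l\in L$ lasts for time $s_i$, during which
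$$y'=-a_l(t)(y-P_ly),\qquad a_l(t)=\hat s_i/s_i,$$
and the other coefficients $a_{l'}(t)$ vanish. In case (b), a factor with index $l_0$ is an instantaneous jump.

Divide $[0,\tau]$ into the intervals $E_n=[nh,(n+1)h)$, $0\le n<N$, and a remainder $E_N=[Nh,\tau]$ of length less than $h$. The value $y(nh)$ is taken before any jumps at that time. If $m_0$ is large, (C1) and (1.3) give $s_i\le h$ for $i>m_0$, and

$$0\le a_l\le2,\qquad\Big|\int_{E_n}(a_l-w_l)\Big|\le h^2\quad(n<N).\tag{3.7}$$

In case (b), we may also assume that the jumps in each $E_n$, $n<N$, have total weight at least $\log(1/h)$. Indeed, by Lemma 2.1(c) and $w^\Lambda_{l_0}=1$, intervals tending to infinity with bounded $\sigma_{l_0}$ have $\sigma_L\to0$.

The curve $\xi(t)=S(t)x$ satisfies $\xi'=-\nabla g(\xi)-\nu$, where $\nu(t)$ lies in the normal cone to $K$ at $\xi(t)$. Differentiating $\|y-p\|^2$ and $\|\xi-p\|^2$ gives

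$$\int\sum_la_ld_l(y)^2\le\tfrac12,\qquad\int\sum_lw_ld_l(\xi)^2\le\tfrac12.\tag{3.8}$$

Hence $\int\|y'\|^2\le1$. Also $\int\|\xi'\|^2\le f(x)\le\frac12$, and therefore $\int\|\nu\|^2\le2$.

Put $\rho_n=\int_{E_n}\|y'\|$ and $\delta_n=\mathrm{dist}(y(nh),K)$, so that $\sum\rho_n^2\le h$ and $\delta_0=0$. A jump of weight $s$ multiplies the distance to $K$ by $1-s$, and its length equals the decrease of that distance. It follows that $\delta_{n+1}\le\delta_n/2+\rho_n$ for $n<N$. It also follows that $\omega_n:=\delta_n+2\rho_n$ bounds both the length of $y$ on $E_n$, jumps included, and its distance to $K$ there. Consequently,

$$\sum_{n\le N}\omega_n^2\le16h.\tag{3.9}$$

The squares of the lengths of $\xi$ on the intervals $E_n$ have sum at most $h$.

Let $\phi$ be either $d_l(y)$ or $d_l(\xi)$, with infimum $\phi_n$ and oscillation $o_n$ on $E_n$. By (3.7)–(3.9), $h\sum_{n<N}\phi_n^2\le1/w_l$ and $\sum o_n^2\le16h$. The Cauchy–Schwarz inequality yields

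$$\Big|\int_0^{Nh}(a_l-w_l)\phi^2\Big|\le h^2\sum_{n<N}\phi_n^2+2h\sum_{n<N}(2\phi_no_n+o_n^2)=O(h).\tag{3.10}$$

Between jumps, the convexity of $d_l^2$ gives

$$\frac d{dt}\|y-\xi\|^2\le\sum_{l\in L}(a_l-w_l)\big(d_l(\xi)^2-d_l(y)^2\big)+2\|\nu\|\,\mathrm{dist}(y,K).$$

The jumps do not increase $\|y-\xi\|$, because $\xi\in K$. The last term has integral at most $2(2h\sum\omega_n^2)^{1/2}=O(h)$. Together with (3.10), this gives $\|y(Nh)-\xi(Nh)\|^2=O(h)$. Both paths have length $O(\sqrt h)$ on $E_N$. So the left side of (3.6) is $O(\sqrt h)$.

*Step 2: arbitrary $x$ and $m\ge m_0$.* Only case (b) needs attention. Let $\Delta=(m',k]$ be the shortest such interval with $\sigma_L(\Delta)\ge h$. Deleting the indices in $L$ changes $V_\Delta x$ and $V_\Delta P_Kx$ by $O(h)$. The remaining factors fix $P_Kx$ and, for large $m_0$, take $x$ to within $h$ of it. Hence $\|V_{(m,k]}x-V_{(m,k]}P_Kx\|=O(h)$, and Step 1 applies to $P_Kx$.

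*Step 3: $m<m_0$.* Put $\tau=\sigma_L((m_0,k])$, which tends to infinity with $k$, and put $z=S(\tau)P_Kx$. By (2.3), $f(z)\le1/(2\tau)$. Therefore
$$\|V_{(m,m_0]}z-z\|\le m_0\max_ld_l(z)=O(m_0\tau^{-1/2}),$$
and $\|S(t)z-z\|\le(tf(z))^{1/2}=O(m_0\tau^{-1/2})$ for $t\le m_0$. By Step 2, the left side of (3.6) is $O(\sqrt h+m_0\tau^{-1/2})$.

Letting $k\to\infty$ and then $h\to0$ proves the proposition. □

Next we transfer Hundal's example to these flows. Transfers between discrete and continuous counterexamples go back to Güler [11], and a version of Hundal's example for averaged projections is in [3].

**Lemma 3.5.** *Take the sets of Lemma 2.4. Let $f=\frac12(w_1d_1^2+w_2d_2^2)$ with $w_1,w_2>0$, or let $f=\frac12d_2^2+\iota_{C_1}$. Then there are $x\in C_1$ and $z\in C_1\cap C_2$ such that $S(t)x\rightharpoonup z$ and $\inf_t\|S(t)x-z\|>0$.*

*Proof.* The points $y_n=(P_1P_2)^ny_0$, $n\ge1$, lie in $C_1$ and satisfy $\sum_nd_2(y_n)^2<\infty$. Hence $\sum_nf(y_n)<\infty$. Choose $T$ with $d_1^2+d_2^2\le2Tf$. For any $y$ and $v$,
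$$\|P_ly-v\|^2\le\|y-v\|^2-d_l(y)^2+2d_l(y)d_l(v)\le\|y-v\|^2+d_l(v)^2.$$
Fix $m\ge1$ and put $z_n=S((n-m)T)y_m$ for $n\ge m$. By (2.3),
$$\|y_{n+1}-z_{n+1}\|^2\le\|y_n-z_{n+1}\|^2+2Tf(z_{n+1})\le\|y_n-z_n\|^2+2Tf(y_n).$$
Thus $\sup_{n\ge m}\|y_n-z_n\|\to0$ as $m\to\infty$. If every $S(t)y_m$ converged strongly, $\{y_n\}$ would be Cauchy, contrary to Lemma 2.4. Take $x=y_m$ for which it does not, and let $z$ be the weak limit. The distance $\|S(t)x-z\|$ is nonincreasing and does not tend to zero. □

**Theorem 3.6.** *Assume* (C1), *and consider families with a common fixed point in Hilbert spaces.*

(a) *$V_kx$ converges strongly for all families of nonexpansive mappings and all $x$ if and only if $\sum_is_i<\infty$.*

(b) *$V_kx$ converges strongly for all families of metric projections and all $x$ if and only if $\sum_{r(i)\ne l_0}s_i<\infty$ for some $l_0\in\Lambda$.*

*Proof.* Summable weights give convergence by Lemma 2.1(b), with $L=\Lambda$ and $z=x$.

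(a) Let $\sum s_i=\infty$. Take $g=(d_1^2+d_2^2)/4$ and the points $x,z$ of Lemma 3.5. Let every $F_l$ equal $I-\nabla g=(P_1+P_2)/2$. For $y^*=y-s\nabla g(y)$ and any $v$, convexity and (2.3) give
$$\|y^*-S(s)v\|^2\le\|y-v\|^2+s^2\|\nabla g(y)\|^2.$$
We also have $s\|\nabla g(y)\|^2\le\|y-z\|^2-\|y^*-z\|^2$. Summing,
$$\big\|V_{(m,k]}x-S\big(\sigma_\Lambda((m,k])\big)x\big\|^2\le\|x-z\|^2\max_{i>m}s_i.$$
Treating the factors $1,\dots,m$ as in Step 3 above, we obtain $V_kx-S(\sigma_\Lambda((0,k]))x\to0$. So $V_kx$ does not converge strongly.

(b) Suppose that $l_0$ is essential and its complement is not. Choose $m(k)\to\infty$ with $\sigma_{l_0}((m(k),k])\to\infty$. By Lemma 2.1(a), $V_{(m(k),k]}x\to P_{l_0}x$, and Lemma 2.1(b) applies.

If no $l_0$ as in (b) exists, then $\Lambda$ splits into two essential sets. Indeed, if there is an essential index, take it and its complement. Otherwise, split the divergent series $\sum_l\sigma_l(\mathbb N)$ into two divergent subseries. Merge each of the two sets into one index.

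If convergence held for all projections, the merged control would have frequencies by Proposition 3.1. It would then satisfy (C3), with $l_0=1$ in case (b) after relabeling. Proposition 3.4 and Lemma 3.5 now give a sequence $V_kx$ that does not converge strongly, a contradiction. □

For weak convergence the answer lies between those of Theorems 3.3 and 3.6.

**Theorem 3.7.** *Assume* (C1) *and let $\Lambda$ be finite. Then $V_kx$ converges weakly for every $x$ and every family of projections onto closed convex sets with a common point, in every Hilbert space, if and only if at most one index is essential or* (C3) *holds.*

*Under* (C3), *the limit is the weak limit of $S(t)P_Kx$, for the flow of* (3.5). *The convergence is then strong exactly when this trajectory converges strongly, in particular when $C_l=-C_l$ for all $l$.*

*Proof.* Sufficiency and the last assertions follow from Theorem 3.6(b), Proposition 3.4 and Lemma 2.3.

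For necessity, suppose that weak convergence always holds, that at least two indices are essential, and that (C3) fails. Proposition 3.1 gives (C2). We select three distinct indices, called $1,2,3$, as follows.

- If $w^\Lambda$ has two positive entries, let $1,2$ be such indices and put $L=\Lambda$.
- Otherwise let $1$ be the index with $w_1^\Lambda=1$, put $L=\Lambda\setminus\{1\}$, and choose $2$ with $w_2^L>0$.

In either case, the failure of (C3) gives an index $3\in L$ with $w_3^L=0$. By Lemma 2.1(c),

$$\Delta_n\to\infty,\quad\sup_n\sigma_2(\Delta_n)<\infty\quad\Longrightarrow\quad\sigma_3(\Delta_n)\to0.\tag{3.11}$$

By the same lemma, the control obtained by deleting all indices except $1,2$ satisfies (C3)(a) in the first case and (C3)(b) in the second. Its time $\tau(\Delta)$ in Proposition 3.4 is $\sigma_{\{1,2\}}(\Delta)$ or $\sigma_2(\Delta)$. In particular, $\tau\ge\sigma_2$.

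Lemma 3.5 supplies sets $D_1,D_2\subset\ell_2$ and a trajectory $\xi(t)=S(t)x$ of the corresponding flow. After translation and scaling,
$$0\in D_1\cap D_2,\qquad\xi(t)\rightharpoonup0,\qquad\|\xi(t)\|\ge4.$$
Let $U_\Delta$ be the products formed with $D_1,D_2$ alone. By Proposition 3.4,

$$\max\big\{\|U_{(m,k]}x-\xi(\tau((m,k]))\|:\ \tau((m,k])\ge1\big\}\to0.\tag{3.12}$$

Fix $i_0$ with $r(i_0)=3$. Then $U_{(i_0,k]}x\rightharpoonup0$. We use only integers $k$ so large that the maximum in (3.12) is at most $1$ and $\|U_{(i_0,k]}x\|\ge3$.

Choose $k_1<k_1'<k_2<k_2'<\cdots$ inductively, writing $e_n=U_{(i_0,k_n]}x/\|U_{(i_0,k_n]}x\|$. At stage $n$:

1. Take $k_n$ so large that $\langle U_{(m,k_q']}x,e_n\rangle\le2$ for all $q<n$ and $0\le m\le k_q'$. These are finitely many conditions, so weak convergence makes this possible.
2. Take $T_n\ge1$ such that $\langle\xi(t),e_q\rangle\le1$ for $t\ge T_n$ and $q\le n$.
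3. Using (3.11), take $k_n'$ so large that $\sigma_3((m,k_n'])\le1/n$ whenever $\tau((m,k_n'])\le T_n$.

In $H=\ell_2\oplus\mathbb R$, define
$$C_1=D_1\times\mathbb R,\qquad C_2=D_2\times\mathbb R,\qquad C_3=\{(y,\zeta):\langle y,e_n\rangle\le2+\zeta\ \text{ for all }n\},$$
and let all other sets be $H$. All of them contain the origin. Let $\zeta_k$ be the last coordinate of $V_k(x,0)$.

Take $k=k_n'$. By choices 1 and 2 and (3.12), $(U_{(m,k]}x,0)\in C_3$ whenever $\tau((m,k])\ge T_n$. The factors of index 3 acting before that time have total weight at most $1/n$. Lemma 2.1(a), applied to the points $(U_{(m,k]}x,0)$, gives

$$|\zeta_{k_n'}|\le\|x\|/n.\tag{3.13}$$

Now take $k=k_n$. Only factors of index 3 change the last coordinate. The set $C_3$ is invariant under translation by the self-dual cone $\{(b,\beta):\|b\|\le\beta\}$. So every displacement made by such a factor lies in this cone. Thus the last coordinate never decreases, and the displacements of the first component caused by index 3 have total length at most $\zeta_k$.

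Write $(y,\zeta)=V_{(i_0,k]}(x,0)$. Then $\zeta\le\zeta_k$, and $\|y-U_{(i_0,k]}x\|\le\zeta_k$ by Lemma 2.1(a). Hence
$$\langle y,e_n\rangle-2-\zeta\ge1-2\zeta_k,$$
and the distance from $(y,\zeta)$ to $C_3$ is at least $(1-2\zeta_k)/\sqrt2$. The factor $F^{i_0}$ therefore raises the last coordinate by at least $s_{i_0}(1-2\zeta_k)/2$. This increase is at most $\zeta_k$, so
$$\zeta_{k_n}\ge s_{i_0}/4.$$
Together with (3.13), this shows that $V_k(x,0)$ does not converge weakly, a contradiction. □

**Remark 3.8.** Visit three sets cyclically, and give the $n$-th visit to $C_l$ the weight $(n+1)^{-b_l}$, where $0<b_1\le b_2\le b_3\le1$. In each nonempty set of indices, those with the smallest exponent have equal frequencies and the others have frequency zero. So the products always converge in $\mathbb R^d$. In $\ell_2$, they converge weakly for all triples with a common point if and only if $b_2=b_3$. No choice of these exponents gives strong convergence for all such triples.

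**Remark 3.9.** Let the weights satisfy (C1) and be nonincreasing and nonsummable. Let the $r(i)$ be independent with a common law $w$ of full support on at least two indices. Then (C2) holds almost surely if $s_k\log k\to0$, and fails almost surely otherwise. For finite $\Lambda$, the same is true of (C3).

The first assertion uses a standard estimate of stochastic approximation (see [4]). By Hoeffding's maximal inequality, the probability that $|\sigma_l(\Delta)-w_l\sigma_\Lambda(\Delta)|>\varepsilon$ for some $\Delta=(m,k]$ with $\sigma_\Lambda(\Delta)\le T$ is at most $2e^{-2\varepsilon^2/(Ts_m)}$. This is summable in $m$ when $s_m\log m\to0$. The Borel–Cantelli and Scheffé lemmas give (1.3) for $\Lambda$, and Lemma 2.1(c) gives it for the subsets.

Conversely, suppose that $s_k\log k\ge c>0$ infinitely often. For each $l$ there is $c_l>0$ such that, almost surely, $(k/2,k]$ contains a run of $l$ of length at least $c_l\log k$ for all large $k$. Infinitely many of these runs have weight at least $cc_l$. Then (1.3) would force $w_l^\Lambda=1$ for every $l$, which is impossible.

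**Remark 3.10.** Theorem 3.7 concerns finitely many projections. We do not know the exact condition for weak convergence for infinitely many sets or for general nonexpansive mappings. Our negative results concern the products $V_k$, and do not assert that the iteration (1.2) diverges.
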